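# Structure learning for riffle independent ranking models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical riffle independent model generates a ranking by recursively interleaving rankings of disjoint sets of items. Known methods for learning the hierarchy use exhaustive search, are heuristic, or assume a connectivity condition that excludes multi-level hierarchies. We show that the complexity of this problem depends on positivity. When every ranking has positive probability, all riffle independences are encoded by one partition per item. This gives polynomial-time algorithms for hierarchies of any shape and depth, without connectivity assumptions. The algorithms use samples alone for faithful distributions and for log-linear distributions of bounded order and width. Given an approximate unnormalized log-likelihood, they apply to every positive distribution. Without positivity, it is NP-hard to distinguish a distribution that factorizes completely from one at total variation distance at least $1/3$ from every distribution with a riffle independent split.

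## 1 Introduction

Distributions over rankings describe voters, consumers and the users of search systems. An unrestricted distribution on $n$ items has $n!-1$ parameters, so practical models impose structure.

*Riffle independence* (Huang and Guestrin, 2009) is one such structure. Two sets of items are ranked independently and then merged by an independent interleaving. Applying this recursively gives a *hierarchical* model. Special cases include the Mallows model (Mallows, 1957), repeated insertion models (Doignon et al., 2004) and recursive inversion models (Meek and Meilă, 2014). The hierarchy exposes groups of related items and supports efficient conditioning on partial rankings (Huang et al., 2012).

In applications the hierarchy is unknown. Huang and Guestrin (2012) learn it from the top down, scoring a split by the dependence between the rank of an item $i$ and the order of two items $j,k$ on the other side. Their exhaustive search takes exponential time unless one side is small. Their recovery guarantees, including the one for their faster method based on anchors, require *strong connectivity*: every such triple within one side must be dependent. This fails as soon as a side with at least three items splits again. Later methods use stochastic local search (Meek and Meilă, 2014) and spectral hypergraph clustering (Li and Milenkovic, 2017). To our knowledge, neither a polynomial-time recovery guarantee for general multi-level hierarchies nor a hardness result for data that follow one exactly was known.

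We give both. Our basic objects are sets whose internal order is independent of the ranks of all other items. For positive distributions these sets are the modules of a system of partitions, and finding a split reduces to graph reachability.

**Contributions.**

- For every distribution, all maximal hierarchies have the same leaves, so exact top-down splitting never needs to backtrack (Corollary 2.5).
- For positive distributions, we characterize all riffle independences by $n$ partitions (Theorem 3.2).
- We learn hierarchies of positive distributions in polynomial time in three settings (Theorems 4.2, 4.4 and 4.6). None restricts the shape of the hierarchy or assumes connectivity.
- Without positivity the problem is NP-hard (Theorem 5.1). With positivity alone, learning from samples requires exponentially many of them (Proposition 5.2).

All proofs are in Appendix A.

**Notation.** Let $V$ be a set of $n\ge2$ items. A ranking is a bijection $\sigma:V\to\{1,\dots,n\}$. For $S\subseteq V$, we write $\sigma^S$ for the relative order of $S$ and $\sigma_{-S}$ for the ranks of the items outside $S$. Every combination of values of $\sigma^S$ and $\sigma_{-S}$ determines exactly one ranking. A permutation $g$ of the items acts by $g\sigma=\sigma\circ g^{-1}$, and $\mathrm{Sym}(S)$ denotes the permutations that fix every item outside $S$. A distribution $p$ is *positive* if $p(\sigma)>0$ for all $\sigma$. Total variation distance is denoted by $\mathrm{TV}$.

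## 2 Autonomous sets

A hierarchy gives a coordinate system for rankings in which the coordinates vary freely.

**Definition 2.1 (Hierarchy).** A *hierarchy* $H$ is a rooted tree of non-empty subsets of $V$, called *clusters*. The root is $V$, and each internal cluster is the disjoint union of its two children. The hierarchy is *complete* if its leaves are singletons. It is *finer* than $H'$ if each of its leaves lies in a leaf of $H'$.

The *coordinate* of $\sigma$ at a leaf $L$ is $\sigma^L$. Its coordinate at an internal cluster $C$ is the *interleaving* $I_C$, which records the child occupying each rank of $\sigma^C$.

Let $p_H$ be the distribution under which the coordinates are independent and have the same marginals as under $p$. If $p=p_H$, we call $H$ a *hierarchy of $p$*.

**Definition 2.2 (Autonomous set).** Let $\Delta(S)$ be the total variation distance between the law of $(\sigma^S,\sigma_{-S})$ under $p$ and the product of its two marginals. The set $S$ is *autonomous* if $\Delta(S)=0$.

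A bipartition of $V$ is riffle independent exactly when both parts are autonomous. This criterion appears in Huang and Guestrin (2012), and Pérez (2026) expresses it as ordinary independence between unconstrained relative-rank coordinates. We need the following extension of that argument to trees.

**Lemma 2.3 (Factorization).** *$H$ is a hierarchy of $p$ if and only if all its clusters are autonomous. For every $H$,*
$$\mathrm{TV}(p,p_H)\le\sum_{C\in H,\ C\ne V}\Delta(C).$$

A distribution may have many hierarchies. The next result relates them and requires no assumption on $p$.

**Theorem 2.4 (Intersection).** *The intersection of two autonomous sets is autonomous.*

Call a hierarchy of $p$ *maximal* if none of its leaves is a disjoint union of two non-empty autonomous sets.

**Corollary 2.5 (Unique leaves).** *A maximal hierarchy of $p$ is finer than every hierarchy of $p$. In particular, all maximal hierarchies have the same leaves.*

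Unions behave differently. Let $p$ be uniform on the orderings $[1,2,3,4]$ and $[2,1,4,3]$. The sets $\{1,3\}$ and $\{2,3\}$ have constant order and are autonomous. Their union is not, because the rank of item $4$ reveals the order of items $1$ and $2$.

## 3 Modules of positive distributions

Positivity rules out the preceding example. To describe its effect, we use modules in the sense of Bui-Xuan et al. (2009).

**Definition 3.1 (Module).** A *partition system* $\Pi$ assigns to each item $y$ a partition $\Pi_y$ of $V\setminus\{y\}$. A set $S$ is a *module* if, for every $y\notin S$, it lies in one class of $\Pi_y$.

Intersections of modules are modules. So are unions of modules that share an item.

**Theorem 3.2 (Modular characterization).** *Let $p$ be positive. For $j,k\ne y$, write $j\sim_y k$ if $j=k$ or if the ratio $p((j\,k)\sigma)/p(\sigma)$ depends only on $\sigma^{V\setminus\{y\}}$. Each $\sim_y$ is an equivalence relation. The autonomous sets are exactly the modules of the resulting partition system.*

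For example, consider a positive, non-uniform Mallows model centered at $[1,\dots,n]$. The relation $\sim_y$ separates $\{1,\dots,y-1\}$ from $\{y+1,\dots,n\}$, so the autonomous sets are the intervals.

A partition system can have exponentially many modules, but a hierarchy of modules can be found without listing them.

**Algorithm 1 (Hierarchy from a partition system).** Start from $L=V$.

1. Fix $a\in L$.
2. For each $b\in L\setminus\{a\}$, form a directed graph on $L$. For distinct $x\in L\setminus\{b\}$ and $y\in L\setminus\{a\}$, include the arc $x\to y$ if $\Pi_y$ separates $x$ from $a$, or if $\Pi_x$ separates $y$ from $b$.
3. If, for some $b$, the set $A$ reachable from $a$ excludes $b$, split $L$ into $A$ and $L\setminus A$ and recurse on both. Otherwise, make $L$ a leaf.

**Proposition 3.3.** *Algorithm 1 runs in time $O(n^4)$. Its output consists of modules and is finer than every hierarchy consisting of modules.*

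## 4 Learning hierarchies

It remains to obtain a suitable partition system from data.

### 4.1 Triplet statistics

We begin with the triples used by Huang and Guestrin. For distinct $i,j,k$, define
$$\kappa(i;j,k)=\max_t\big|\mathrm{Cov}\big(\mathbf 1\{\sigma(i)=t\},\,\mathbf 1\{\sigma(j)<\sigma(k)\}\big)\big|.$$

**Definition 4.1 (Faithfulness).** A distribution is *$\gamma$-faithful* if every non-autonomous set $S$ has items $j,k\in S$ and $i\notin S$ with $\kappa(i;j,k)\ge\gamma$.

Faithfulness asks only that a failure of autonomy be visible in some triple. Unlike strong connectivity, it does not require any dependence to be present. The uniform distribution, for instance, is faithful.

**Theorem 4.2 (Learning from triples).** *Let $p$ be positive and $\gamma$-faithful. Given $\gamma$ and $O(\gamma^{-2}\log(n/\delta))$ samples, a polynomial-time algorithm returns a maximal hierarchy of $p$ with probability at least $1-\delta$.*

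These hypotheses are compatible with every tree.

**Proposition 4.3.** *Fix a hierarchy. For Lebesgue-almost every choice of its coordinate distributions, the resulting model is positive and $\gamma$-faithful for some $\gamma>0$.*

### 4.2 Approximate likelihoods

Faithfulness can be dropped when the likelihood can be evaluated approximately. A function $\ell$ on rankings is *$\eta$-accurate* if, for some unknown constant $c$,
$$|\ell(\sigma)-\log p(\sigma)-c|\le\eta\qquad\text{for all }\sigma.$$
Given $S$ and rankings $\sigma,\tau$, exchange their orders on $S$ to obtain $\sigma'=(\tau^S,\sigma_{-S})$ and $\tau'=(\sigma^S,\tau_{-S})$. The pair $(\sigma,\tau)$ *violates* $S$ if
$$|\ell(\sigma)+\ell(\tau)-\ell(\sigma')-\ell(\tau')|>n^4\eta.$$

**Algorithm 2 (Refinement by violations).**

1. Draw $\lceil(4n/\varepsilon)(n+\ln(1/\delta))\rceil$ independent pairs of samples.
2. For each $y$, let $G_y$ be the complete graph on $V\setminus\{y\}$.
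3. Run Algorithm 1, taking the connected components of $G_y$ as $\Pi_y$. Call its output $H$.
4. If no sampled pair violates a cluster of $H$, return $H$.
5. Otherwise, use a violation to find an edge $jk$ of some $G_y$ with $j\not\sim_y k$ (Lemma A.1). Delete that edge and go to step 3.

**Theorem 4.4 (Learning with likelihoods).** *Let $p$ be any positive distribution, let $\eta=\varepsilon/(8n^5)$, and let $\ell$ be $\eta$-accurate. Algorithm 2 uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ time and evaluations of $\ell$. Its output $H$ is finer than every hierarchy of $p$, and $\mathrm{TV}(p,p_H)\le\varepsilon$ with probability at least $1-\delta$.*

In particular, $H$ is complete whenever $p$ has a complete hierarchy. The interleaving distributions are arbitrary. The number of samples and evaluations depends neither on the smallest probability nor on the strength of any dependence.

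### 4.3 Log-linear distributions

For the following class, an accurate $\ell$ can itself be learned. The width condition is the usual one for learning Markov random fields (Klivans and Meka, 2017).

**Definition 4.5 (Order and width).** A distribution has *order $d$ and width $\lambda$* if
$$\log p(\sigma)=\text{const}+\sum_{|R|=d}\theta_R(\sigma^R),\qquad \sum_{R\ni v}\|\theta_R\|_\infty\le\lambda\quad\text{for all }v\in V.$$

**Theorem 4.6 (Learning without faithfulness).** *Fix $d$, and let $p$ have order $d$ and known width $\lambda$. From samples alone, in time $\mathrm{poly}(n^d,e^{d\lambda},1/\varepsilon,\log(1/\delta))$, one can compute a hierarchy $H$ such that, with probability at least $1-\delta$, $H$ is finer than every hierarchy of $p$ and $\mathrm{TV}(p,p_H)\le\varepsilon$.*

Recursive inversion models with finite parameters have order $2$. The running time is polynomial when their width is $O(\log n)$.

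## 5 Limits of structure learning

Positivity cannot be removed from Theorems 4.2 and 4.4, even if we assume both a constant faithfulness margin and exact access to probabilities.

**Theorem 5.1 (Hardness).** *There is a family of $\tfrac18$-faithful distributions, each of which can be sampled and evaluated in polynomial time from its description, for which it is NP-hard to distinguish the following cases:*

1. *$p$ has a complete hierarchy.*
2. *$\mathrm{TV}(p,q)\ge1/3$ for every $q$ that has a riffle independent bipartition into non-empty sets.*

*Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm finds, in case 1, a complete $H$ with $\mathrm{TV}(p,p_H)<1/3$.*

On this family, the triplet objective of Huang and Guestrin has minimum zero exactly in case 1. It is therefore NP-hard to approximate within any factor. Related hardness results concern trees that avoid given triples (Bryant, 1997) and large-sample learning of Bayesian networks (Chickering et al., 2004).

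Positivity alone is also insufficient when only samples are available.

**Proposition 5.2 (Sample lower bound).** *Let $n$ be even. Suppose that, for every positive $p$ with a complete hierarchy, an algorithm using only samples returns a complete $H$ with $\mathrm{TV}(p,p_H)\le1/40$ with probability at least $2/3$. Then it uses $2^{\Omega(n)}$ samples.*

## 6 Conclusions

Every ranking distribution has a unique finest partition that can be reached by riffle independent splits. Finding even one split is NP-hard in general. For positive distributions, autonomous sets are modules, and hierarchies of any shape can be learned in polynomial time from faithful triples or from samples and approximate likelihoods.

The guarantees from samples alone depend on the margin $\gamma$ or on $e^{d\lambda}$, and they can require exponentially many samples for strongly concentrated models. Proposition 5.2 shows that some restriction is necessary. We do not claim that these two are the weakest possible.

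## References

- D. Bryant. *Building trees, hunting for trees, and comparing trees.* PhD thesis, University of Canterbury, 1997.
- B.-M. Bui-Xuan, M. Habib, V. Limouzy and F. de Montgolfier. Algorithmic aspects of a general modular decomposition theory. *Discrete Applied Mathematics*, 2009.
- C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.
- V. Didelez. Graphical models for marked point processes based on local independence. *JRSS B*, 2008.
- J.-P. Doignon, A. Pekeč and M. Regenwetter. The repeated insertion model for rankings. *Psychometrika*, 2004.
- J. Huang and C. Guestrin. Riffled independence for ranked data. *NeurIPS*, 2009.
- J. Huang and C. Guestrin. Uncovering the riffled independence structure of ranked data. *Electronic Journal of Statistics*, 2012. arXiv:1006.1328.
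- J. Huang, A. Kapoor and C. Guestrin. Riffled independence for efficient inference with partial rankings. *JAIR*, 2012.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- P. Li and O. Milenkovic. Inhomogeneous hypergraph clustering with applications. *NeurIPS*, 2017.
- C. L. Mallows. Non-null ranking models. I. *Biometrika*, 1957.
- C. Meek and M. Meilă. Recursive inversion models for permutations. *NeurIPS*, 2014.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- A. Pérez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.
- T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

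## Appendix A. Proofs

### A.1 Proof of Lemma 2.3 (Factorization)

Merging orders from the leaves upward shows that every combination of coordinates determines exactly one ranking. The coordinates in the subtree of a cluster $C$ are in bijection with $\sigma^C$.

The remaining coordinates are invariant under $\mathrm{Sym}(C)$, so they are functions of $\sigma_{-C}$. Fixing either these coordinates or $\sigma_{-C}$ leaves exactly $|C|!$ rankings, so the two determine each other. Independence of the coordinates therefore makes every cluster autonomous.

For the inequality, let $t(C)$ be the total variation distance between the law of the coordinates in the subtree of $C$ and the product of their marginals. It is zero at a leaf. Suppose $C$ has children $A,B$. Then $(\sigma^B,I_C)$ is a function of $\sigma_{-A}$, and $I_C$ is a function of $\sigma_{-B}$. Hence the law of $(\sigma^A,\sigma^B,I_C)$ is within $\Delta(A)+\Delta(B)$ of the product of its three marginals, and
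$$t(C)\le\Delta(A)+\Delta(B)+t(A)+t(B).$$
Induction gives the inequality, which also proves the converse implication. ∎

### A.2 Proof of Theorem 2.4 (Intersection)

We reveal the ranking one position at a time, as in the theory of local independence (Didelez, 2008).

For $U\subseteq V$, let $W^U$ be the list of items in rank order, with each item of $U$ replaced by $*$. This word carries the same information as $\sigma_{-U}$.

Let $S,T$ be autonomous and put $R=S\cap T$. Fix $0\le t<n$ and $v\notin S$. By autonomy of $S$, almost surely
$$\Pr[\sigma(v)=t+1\mid\sigma^S,W^S_{\le t}]=\Pr[\sigma(v)=t+1\mid W^S_{\le t}].$$
The pair $(\sigma^S,W^S_{\le t})$ determines $\sigma^R$ and the first $t$ items, so it determines $(\sigma^R,W^R_{\le t})$. In turn, $W^R_{\le t}$ determines $W^S_{\le t}$. The tower property gives
$$\Pr[W^R_{t+1}=v\mid\sigma^R,W^R_{\le t}]=\Pr[\sigma(v)=t+1\mid W^S_{\le t}],$$
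which is a function of $W^R_{\le t}$ alone.

The same argument applies to $v\notin T$, so it covers every $v\notin R$. The conditional probability of $*$ is one minus the sum of these probabilities. Thus the law of $W^R_{t+1}$ given $(\sigma^R,W^R_{\le t})$ does not depend on $\sigma^R$. By the chain rule, $W^R$ is independent of $\sigma^R$. ∎

### A.3 Proof of Corollary 2.5 (Unique leaves)

Let $L$ be a leaf of a maximal hierarchy, and let $H'$ be any hierarchy of $p$. Let $C$ be the smallest cluster of $H'$ containing $L$. If $C$ has children $A,B$, both meet $L$. By Lemma 2.3 and Theorem 2.4, $L\cap A$ and $L\cap B$ are autonomous, contradicting maximality. Hence $C$ is a leaf. ∎

### A.4 Proof of Theorem 3.2 (Modular characterization)

Put $c_g(\sigma)=\log p(g\sigma)-\log p(\sigma)$. Then
$$c_{gh}(\sigma)=c_g(h\sigma)+c_h(\sigma).\tag{1}$$
Let $K_y$ consist of those $g\in\mathrm{Sym}(V\setminus\{y\})$ for which $c_g$ depends only on $\sigma^{V\setminus\{y\}}$. If $h$ fixes $y$, then $\sigma^{V\setminus\{y\}}$ determines $(h\sigma)^{V\setminus\{y\}}$. By (1), $K_y$ is closed under products and is therefore a group.

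The identity $(i\,k)=(i\,j)(j\,k)(i\,j)$ shows that $\sim_y$ is transitive. Moreover, a set $S\not\ni y$ lies in one class exactly when $\mathrm{Sym}(S)\subseteq K_y$.

i) *Autonomous sets are modules.* Suppose $p(\sigma)=f_1(\sigma^S)f_2(\sigma_{-S})$. Each $g\in\mathrm{Sym}(S)$ preserves $\sigma_{-S}$, so $c_g$ depends only on $\sigma^S$. Thus $g\in K_y$ for all $y\notin S$.

ii) *Modules are autonomous.* Let $S$ be a module and $g\in\mathrm{Sym}(S)$. Bubble sort connects any two rankings with the same order on $S$ by adjacent swaps, none of which exchanges two items of $S$. Each swap preserves the order on $V\setminus\{y\}$ for some $y\notin S$, so it preserves $c_g$. Hence $c_g$ depends only on $\sigma^S$.

Consequently, for any two orders $\alpha,\alpha'$ of $S$, the ratio $p(\alpha,\mu)/p(\alpha',\mu)$ does not depend on the value $\mu$ of $\sigma_{-S}$. This is independence. ∎

### A.5 Proof of Proposition 3.3

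The root is a module. Suppose $L$ is a module, and consider a partition $L=A\sqcup B$ with $a\in A$ and $b\in B$. Items outside $L$ impose no further condition on its subsets.

Thus $A$ is a module exactly when $\Pi_y$ does not separate $x$ from $a$ for any $x\in A$ and $y\in B$. Likewise, $B$ is a module exactly when $\Pi_x$ does not separate $y$ from $b$ for any such $x,y$. Both are modules exactly when no arc goes from $A$ to $B$.

Such a partition exists if and only if $b$ is unreachable from $a$, and then the reachable set is a valid choice of $A$. Therefore all clusters are modules, and no leaf splits into two non-empty modules. Since modules are closed under intersection, the argument of A.3 shows that the output is finer than every hierarchy of modules.

There are fewer than $2n$ clusters. Each requires at most $n$ graph searches of cost $O(n^2)$. ∎

### A.6 Proof of Theorem 4.2 (Learning from triples)

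The covariances involve $O(n^4)$ probabilities. By Hoeffding's inequality, all are estimated within $\gamma/10$ with probability at least $1-\delta$. Each $\kappa$ is then estimated within $3\gamma/10$.

Mark a triple if its estimate exceeds $\gamma/2$. Every triple with $\kappa\ge\gamma$ is marked, and no triple with $\kappa=0$ is marked. By faithfulness, $S$ is autonomous exactly when no marked triple $(i;j,k)$ has $j,k\in S$ and $i\notin S$.

Starting from any pair, repeatedly add the first item of a marked triple whose other two items are already present. This computes the smallest autonomous set containing the pair. Denote it by $\mathrm{cl}\{j,k\}$, and put $\mathrm{cl}\{j,j\}=\{j\}$.

For $j,k\ne y$, write $j\approx_y k$ if $y\notin\mathrm{cl}\{j,k\}$. By Theorem 3.2, the union $\mathrm{cl}\{i,j\}\cup\mathrm{cl}\{j,k\}$ is autonomous. It therefore contains $\mathrm{cl}\{i,k\}$, so $\approx_y$ is an equivalence relation.

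Every autonomous set is a module of this partition system. Conversely, a module $S\ni j$ equals $\bigcup_{k\in S}\mathrm{cl}\{j,k\}$, which is autonomous by Theorem 3.2. By Lemma 2.3 and A.5, Algorithm 1 returns a maximal hierarchy of $p$. ∎

### A.7 Proof of Proposition 4.3

Positivity holds in the interior of the parameter space. Fix distinct $i,j,k$ such that $i$ belongs to the smallest cluster $C$ containing $j,k$. We exhibit parameters with $\kappa(i;j,k)>0$.

Make every coordinate deterministic except the one at $C$, and make that one uniform on two values. If $C$ is internal, use the two interleavings that put one child entirely before the other. If $C$ is a leaf, use orders that begin with $i,j,k$ and with $k,j,i$. The two resulting rankings differ both in the rank of $i$ and in the order of $j,k$.

Some covariance defining $\kappa(i;j,k)$ is therefore a non-zero polynomial in the parameters. For almost every parameter choice, all these triples have $\kappa>0$.

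Now let $|S|\ge2$, and suppose $\kappa(i;j,k)=0$ whenever $j,k\in S$ and $i\notin S$. The smallest cluster $C$ containing $S$ is also the smallest cluster containing some pair in $S$. It follows that $C\subseteq S$, so $S=C$ is autonomous. Sets with at most one item are always autonomous. Hence any sufficiently small $\gamma>0$ works. ∎

### A.8 Proof of Theorem 4.4 (Learning with likelihoods)

We first show how to implement step 5.

**Lemma A.1 (Localization).** *Suppose that $(\sigma,\tau)$ violates $S$, and that $S$ lies in one component of $G_y$ for every $y\notin S$. In polynomial time one can find an edge $jk$ of some $G_y$ with $j\not\sim_y k$.*

*Proof.* Put $\hat c_g(\rho)=\ell(g\rho)-\ell(\rho)$. This also satisfies (1). Choose $g\in\mathrm{Sym}(S)$ with $g\sigma=\sigma'$. Then $g\tau'=\tau$, and the violation reads
$$|\hat c_g(\tau')-\hat c_g(\sigma)|>n^4\eta.$$

The rankings $\sigma$ and $\tau'$ agree on the order of $S$. Bubble sort connects them by at most $n^2/2$ adjacent swaps, each involving an item outside $S$. Some step therefore gives $y\notin S$ and rankings $\rho,\rho'$ with the same order on $V\setminus\{y\}$ such that
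$$|\hat c_g(\rho)-\hat c_g(\rho')|>2n^2\eta.$$

Write $g=t_s\cdots t_1$, where $s\le n^2/2$ and each $t_r$ transposes the endpoints of an edge of $G_y$. To obtain this product, take a spanning tree of the component containing $S$, route the correct item to a leaf, remove that leaf, and repeat.

Expanding with (1), we find an $r$ such that, for $h=t_{r-1}\cdots t_1$,
$$|\hat c_{t_r}(h\rho)-\hat c_{t_r}(h\rho')|>4\eta.$$
Since $h$ fixes $y$, the rankings $h\rho$ and $h\rho'$ agree on the order of $V\setminus\{y\}$. Write $t_r=(j\,k)$. If $j\sim_y k$, this difference would vanish for $\log p$ and would be at most $4\eta$ for $\ell$. Hence $j\not\sim_y k$. ∎

We now prove the theorem.

i) *Running time.* Every cluster produced in step 3 is a module, so Lemma A.1 applies. Each repetition deletes one of fewer than $n^3$ edges.

ii) *Fineness.* No edge within a class of $\sim_y$ is ever deleted. By Theorem 3.2, every autonomous set remains a module of the current partition system. Lemma 2.3 and Proposition 3.3 show that $H$ is finer than every hierarchy of $p$.

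iii) *Accuracy.* Let $e(S)$ be the probability that a pair drawn from $p\otimes p$ violates $S$. A set with $e(S)>\varepsilon/(4n)$ escapes all sampled pairs with probability at most $e^{-n}\delta$. By a union bound over all $2^n$ sets, with probability at least $1-\delta$ every returned cluster has $e(S)\le\varepsilon/(4n)$.

Fix such an $S$. The exchange $(\sigma,\tau)\mapsto(\sigma',\tau')$ is an involution, so the image $Q$ of $p\otimes p$ under it satisfies $Q(\sigma,\tau)=p(\sigma')p(\tau')$. On non-violating pairs,
$$Q(\sigma,\tau)\ge e^{-(n^4+4)\eta}\,p(\sigma)p(\tau).$$
It follows that
$$\mathrm{TV}(p\otimes p,Q)\le e(S)+(n^4+4)\eta\le\frac{\varepsilon}{2n}.$$
The first marginal of $Q$ is the product of the laws of $\sigma^S$ and $\sigma_{-S}$. Hence $\Delta(S)\le\varepsilon/(2n)$. There are fewer than $2n$ clusters, and Lemma 2.3 completes the proof. ∎

### A.9 Proof of Theorem 4.6 (Learning without faithfulness)

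It suffices to learn an $\eta$-accurate function, with $\eta=\varepsilon/(8n^5)$, and then run Algorithm 2 on fresh samples. We allow failure probability $\delta/2$ in each stage. The estimator is conditional noise-contrastive estimation (Ceylan and Gutmann, 2018).

i) *The estimator.* Let $\Theta$ be the convex set of parameters of width at most $\lambda$. It has dimension at most $n^d$. Write $f_\theta(\sigma)=\sum_R\theta_R(\sigma^R)$, and let $\theta^*$ be a true parameter.

Given $\sigma\sim p$, draw $n$ independent uniform numbers in $[0,1]$ and assign them to the items in the order $\sigma$. The resulting score vector $x$ has density $n!\,p(\sigma(x))$. Choose one of the $M\le n^d$ non-empty sets of at most $d$ items uniformly, and redraw its scores uniformly. Let $\tilde\sigma$ be the new ranking. The transition kernel $K(\sigma,\tilde\sigma)$ is symmetric, because the two score vectors are exchangeable when $\sigma$ is uniform.

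With $\phi(z)=\log(1+e^z)$, define
$$\mathcal L(\theta)=\mathbb E\,\phi\big(f_\theta(\tilde\sigma)-f_\theta(\sigma)\big).$$
For convex $G$-Lipschitz losses on a convex set of diameter $D$, $m$ steps of projected stochastic gradient descent give excess loss $O(GD\sqrt{\log(2/\delta)/m})$ with probability at least $1-\delta/2$ (Nemirovski et al., 2009). Here $G\le2n^{d/2}$ and $D\le2\lambda n^{d/2}$. We can thus find $\theta\in\Theta$ with $\mathcal L(\theta)-\mathcal L(\theta^*)\le\zeta$ in time $\mathrm{poly}(n^d,\lambda,1/\zeta,\log(1/\delta))$.

ii) *Mean-square error.* Put $u=f_\theta-f_{\theta^*}$. The derivative of $\mathcal L$ at $\theta^*$ in the direction $\theta-\theta^*$ is
$$\sum_{\sigma,\tilde\sigma}K(\sigma,\tilde\sigma)\frac{p(\sigma)p(\tilde\sigma)}{p(\sigma)+p(\tilde\sigma)}\big(u(\tilde\sigma)-u(\sigma)\big),$$
which vanishes by symmetry. For parameters in $\Theta$, the argument of $\phi$ lies in $[-2d\lambda,2d\lambda]$, where $\phi''\ge e^{-2d\lambda}/4$. Therefore
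$$\mathbb E\big(u(\tilde\sigma)-u(\sigma)\big)^2\le8e^{2d\lambda}\zeta.\tag{2}$$

iii) *Uniform error.* We adapt the maximal-monomial argument of Klivans and Meka (2017). View $u$ as a function of the scores, and take its Hoeffding decomposition under the uniform measure:
$$u=u_\varnothing+\sum_{1\le|Q|\le d}u_Q(x_Q).$$
Each $u_Q$ is a polynomial of degree at most $d$ on each region where the order of $x_Q$ is fixed. Such functions form a finite-dimensional space depending only on $|Q|$ and $d$. Hence $\|u_Q\|_2\ge c\|u_Q\|_\infty$ for some $c=c(d)\in(0,1]$.

Put $B=4n/c$, and choose a non-empty $R$ with $|R|\le d$ that maximizes $B^{|R|}\|u_R\|_\infty$. Then
$$\sum_{Q\supsetneq R}\|u_Q\|_\infty\le\sum_{s\ge1}(n/B)^s\|u_R\|_\infty\le\tfrac c3\|u_R\|_\infty,\qquad \|u-u_\varnothing\|_\infty\le MB^d\|u_R\|_\infty.$$

Fix the scores outside $R$. As a function of $x_R$, the top Hoeffding component of $u$ is $\sum_{Q\supseteq R}u_Q$. Its $L^2$ norm is at least $\tfrac c2\|u_R\|_\infty$. The variance of $u$ under uniform $x_R$ is therefore at least $\tfrac{c^2}4\|u_R\|_\infty^2$.

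By the width bound, the conditional density of $x_R$ given the other scores is at least $e^{-2d\lambda}$. The set $R$ is redrawn with probability $1/M$, so
$$\mathbb E\big(u(\tilde\sigma)-u(\sigma)\big)^2\ge\frac{c^2e^{-2d\lambda}}{2M}\|u_R\|_\infty^2.$$
Combining this with (2) gives
$$\|u-u_\varnothing\|_\infty^2\le16c^{-2}M^3B^{2d}e^{4d\lambda}\zeta.$$
Choose $\zeta$ so that the right side equals $\eta^2$. Then $f_\theta$ is $\eta$-accurate, and $1/\zeta$ is within the stated polynomial bound. ∎

### A.10 Proof of Theorem 5.1 (Hardness)

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a non-empty list of triples of Boolean variables. The question is whether some assignment makes exactly one variable true in each triple.

i) *An edge-colored graph.* Create a vertex $F$, two vertices $x,\bar x$ for each variable, and four vertices $c_1,\dots,c_4$ for each clause $c=(u,v,w)$. Give color $0$ to all edges
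$$x\bar x,\qquad c_1u,\qquad c_2v,\qquad c_3\bar w,\qquad c_4F.$$
Give $c_1c_2$ and $c_3c_4$ a color used only for clause $c$. The edges of color $0$ cover all vertices.

ii) *The distribution.* Each edge receives a *block* of four items, divided into two *halves*, one belonging to each endpoint. Each half has a plus item and a minus item. The blocks occupy fixed consecutive groups of four ranks.

Draw independent fair bits, one for each color and one for each vertex. In each block, the color bit determines which half comes first. In each half, the vertex bit determines which item comes first. The resulting distribution $p$ is uniform on an easily recognized set of rankings, so it can be sampled and evaluated in polynomial time.

iii) *Autonomous sets.* The rank of an item is in bijection with its color bit and its vertex bit. We say that the item *carries* these two bits.

A set $S$ *reveals* a color bit if it meets both halves of a block of that color. It reveals a vertex bit if it contains a half belonging to that vertex. The order $\sigma^S$ is in bijection with the revealed bits, and $\sigma_{-S}$ is in bijection with the bits carried outside $S$. Hence
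$$S\text{ is autonomous}\iff\text{no item outside }S\text{ carries a bit revealed by }S.\tag{3}$$

Suppose $S$ is not autonomous. Then some fair bit is determined both by the order of a pair $j,k\in S$ and by the rank of an item $i\notin S$. That rank is uniform on four values, so $\kappa(i;j,k)=1/8$. This proves faithfulness.

The two determinations of the bit are equal under $p$. They are independent under any $q$ for which $S$ is autonomous. Let $q_{ab}$ be their joint probabilities under $q$, and let $t=\mathrm{TV}(p,q)$. Then
$$q_{00},\,q_{11}\ge\tfrac12-t,\qquad q_{01}+q_{10}\le t,\qquad q_{00}q_{11}=q_{01}q_{10}.$$
Thus $\tfrac12-t\le t/2$, and $t\ge1/3$.

iv) *A split gives an assignment.* Suppose the items split into two non-empty autonomous sets. By (3), a side that meets both halves of a block contains every block of that color. Each block therefore either lies on one side or has its halves on opposite sides. In particular, no half is divided. Applying (3) again, all items of a vertex lie on one side.

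We obtain a non-trivial bipartition of the vertices in which each color class is entirely inside one side or entirely cut. Color $0$ covers all vertices, so it is cut.

Assign value $0$ to the side containing $F$ and value $1$ to the other side. For $c=(u,v,w)$, the vertices $c_1,\dots,c_4$ have values $1-u,\ 1-v,\ w,\ 1$. The two edges of the color of $c$ have equal endpoint sums, so
$$(1-u)+(1-v)=w+1.\tag{4}$$
This says $u+v+w=1$. An unsatisfiable instance therefore has no split, and part iii) places it in case 2.

v) *An assignment gives a complete hierarchy.* Let $X$ be a set of vertices that contains all edges of a color whenever it contains one. By (3), the items belonging to $X$ form an autonomous set.

Given a satisfying assignment, give $F$ value $0$, give each $\bar x$ value $1-x$, and give the clause vertices the values in part iv). Split the vertices by value. All edges of color $0$ are cut. By (4), both sides satisfy the condition on $X$.

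Within each side, separate the vertices of the forms $c_1,c_3$ from the rest, omitting this step if one part is empty. The resulting sets contain no edges, so they can be split arbitrarily down to single vertices.

Finally, split the items of each vertex into plus and minus items. These two sets and their subsets reveal no bits, so they can be split down to singletons. Every cluster is autonomous, and Lemma 2.3 gives case 1.

For the last assertion, part iii) shows that any complete $H$ with $\mathrm{TV}(p,p_H)<1/3$ has an exact split at its root. Part iv) converts that split into a satisfying assignment, which can be checked. ∎

### A.11 Proof of Proposition 5.2 (Sample lower bound)

We use paired random signs, as in Paninski (2008). Let $n\ge4$ and $N=\binom n{n/2}$. Choose a uniform set $A$ of $n/2$ items. For each complementary pair of $(n/2)$-sets of ranks, independently choose fair signs with $s(I^c)=-s(I)$. Define
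$$p(\sigma)=\frac{1+s(\sigma(A))/2}{n!}.$$
This distribution is positive. It depends only on the interleaving of $A$ and its complement, so it factorizes along every complete hierarchy with that root split.

i) *The samples hide $A$.* Fix $A$ and average over $s$. A tuple of $m$ rankings has the same probability as under the uniform distribution unless two of its sets $\sigma(A)$ are equal or complementary. Under the uniform distribution, this exception has probability at most $m^2/N$.

Every complete hierarchy has a cluster $\{j,k\}$ of size two. Select one from the output by a fixed rule. The probability that $A$ does not separate it is at most $\tfrac12+m^2/N$.

ii) *A separated pair is far from autonomous.* Let $j\in A$ and $k\notin A$. Let $E$ be the set of rankings with $j$ before $k$, and write $\sigma'=(j\,k)\sigma$.

Consider the fractions of $\sigma\in E$ for which $(s(\sigma(A)),s(\sigma'(A)))$ equals $(+,-)$ and $(-,+)$. By symmetry, they depend only on $s$. Each has mean $1/4$ and changes by at most $8/N$ when one of the $N/2$ independent signs changes. By the Efron–Stein inequality, both are $\tfrac14-o(1)$ or more with probability $1-o(1)$.

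Suppose $\{j,k\}$ is autonomous under $q$, and put $\alpha=q(E)$. Then $(1-\alpha)q(\sigma)=\alpha q(\sigma')$ for $\sigma\in E$, so
$$2\,\mathrm{TV}(p,q)\ge\sum_{\sigma\in E}\big|(1-\alpha)p(\sigma)-\alpha p(\sigma')\big|.$$
If $\alpha\le1/2$, each ranking of type $(+,-)$ contributes at least $1/(2\,n!)$. Otherwise, each ranking of type $(-,+)$ does. Since $|E|=n!/2$, we obtain $\mathrm{TV}(p,q)\ge1/32-o(1)$.

Taking $q=p_H$, the algorithm succeeds with probability at most $\tfrac12+m^2/N+o(1)$. Success probability $2/3$ therefore requires $m=\Omega(\sqrt N)=2^{\Omega(n)}$. ∎
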